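# TWO LIMITATIONS OF DECREASING COEFFICIENTS IN THE ROBBINS-MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an experiment at level $x$ yields a response $Y(x)$ with mean $M(x)$ and variance $V(x)$, and that $M$ passes from negative to positive values at a single point $\theta$. To locate $\theta$, Robbins and Monro [1] fix a first level $X_1=x_1$ and positive coefficients $a_n$, observe a response $Y_n$ at level $X_n$, and put

$$X_{n+1}=X_n-a_nY_n. \tag{1.1}$$

We write $\beta=M'(\theta)$ and $\sigma^2=V(\theta)$, and consider the case in which $M$ is bounded.

Chung [2] obtained a normal limit in this case with coefficients $n^{-\gamma}$, $\gamma<1$, at the price of a variance of order $n^{-\gamma}$. Hodges and Lehmann [3] showed that the coefficients $c/n$, with $2c\beta>1$, give $\sqrt n(X_n-\theta)$ a normal limit with variance

$$w=\frac{c^2\sigma^2}{2c\beta-1}, \tag{1.2}$$

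and they advised against Chung's coefficients. They also pointed out that their argument says nothing about the asymptotic error variance $u=\lim nE(X_n-\theta)^2$.

One may hope to recover $u$ through better coefficients or a better estimate. The best known device is to average the levels, as proposed by Ruppert [4] and by Polyak and Juditsky [5]. When $M'$ is Hölder continuous of order $s-1$, their theory asks for $\gamma s>1$. Gadat and Panloup [6] bound the error variance of the average with the sharp constant. For bounded $M$ they assume a Lipschitz derivative and errors with exponential moments. An example in [7] shows that without such smoothness the average can miss the rate $\sqrt n$. These results concern one particular estimate. We shall allow every function of the observations, and prove the following.

(i) Under the assumptions of Hodges and Lehmann, no decreasing sequence of coefficients, combined with any estimate whatever, gives mean squared error $O(1/n)$ at every model. This remains so when $\beta$ and the error distribution are known and the loss is truncated.

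(ii) The loss can be measured exactly. Let $M$ range over a class of bounded monotone functions of smoothness $s\in[1,2]$. Let the errors be additive, with a regular symmetric unimodal density and tail index $p>2$. Then the best order of the maximum mean squared error, over all decreasing coefficients and all estimates, is $n^{-r}$, where

$$r=\min\Big\{1,\ \frac{3}{2+1/s+1/p}\Big\}. \tag{1.3}$$

Thus the order $1/n$ is attainable precisely when $1/s+1/p\le1$. The best order is attained by coefficients of Chung's type.

(iii) Both losses disappear if the coefficients may occasionally increase. We construct a fixed sequence, and a weighted mean of $O(\log n)$ levels, for which $u=w$ under the assumptions of Hodges and Lehmann with $M$ bounded and $2c\beta>1$. For large enough $c$, a truncated version has maximum risk $O(1/n)$ in the problems of (ii).

Two effects are responsible for (i) and (ii). If the coefficients are small, one large early error can leave the process stranded where the responses say nothing about $\theta$. If they are large, the levels are so scattered that too few fall close to $\theta$. Our lower bounds concern the recursion (1.1) with one infinite sequence of coefficients chosen in advance. They do not cover schemes which project the levels, transform the responses, or choose the coefficients from the data.

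Several ingredients have precedents. The local perturbations are those of nonparametric regression (Stone [8]). The benefit of a shrinking design, and the use of a local line near a preliminary root, appear for two-stage experiments in [9], [10]. Stranding is illustrated in [11], and a rare first error is used in [12] to bound a rate of weak convergence from below. The range $1/s<\gamma<1-1/p$ occurs in [13] as a sufficient condition for an almost sure approximation of the average. Restarted coefficients [14] and successively halved coefficients [15] are familiar in optimization. I have not found in this literature the lower bounds for all estimates, the exponent (1.3), or the resulting separation between decreasing and general coefficients.

Section 2 states (i) and (ii) precisely, and sections 3 to 5 prove them. Section 6 contains the construction, and section 7 treats quantal responses.

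## 2. The bounded case with decreasing coefficients

The theorem of [3] applies when the following conditions hold, the last of them for every $q$.

(I) $M$ is measurable and bounded, $M(\theta)=0$, and $\beta=M'(\theta)>0$.

(II) For each $\delta>0$, $\inf_{|x-\theta|>\delta}M(x)\operatorname{sgn}(x-\theta)>0$.

(III) $V$ is continuous at $\theta$, and $\sigma^2>0$.

(IV$_q$) $\sup_xE|Y(x)-M(x)|^q<\infty$.

For the lower bounds we use a narrower family. Fix $0<K<1$ and $L\ge3$. For $1\le s\le2$, let $\mathcal M_s$ consist of the continuously differentiable $M$ which have a root in $[-1,1]$ and satisfy

$$|M|\le L,\qquad 0\le M'\le L,\qquad M'\ge K\ \text{on }[-2,2],\qquad |M'(x)-M'(y)|\le L|x-y|^{s-1}.$$

For $s=1$ the last requirement is automatic. On the errors $\xi_n=Y_n-M(X_n)$ we impose the following condition.

(E) Each error is independent of the past and has a fixed bounded even density $f$, nonincreasing on $[0,\infty)$. There is a finite moment of some order $q>2$, and for some $A$ and all $t$,

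$$\int f(y)\log\frac{f(y)}{f(y+t)}\,dy\le At^2. \tag{2.1}$$

Averaging over $\pm t$ shows that (2.1) holds whenever $(\log f)''$ is bounded below. Thus (E) covers the normal law, Student's law with more than two degrees of freedom, and the density proportional to

$$\exp\{-(1+y^2)^{1/4}\}. \tag{2.2}$$

An *estimate* $T_n$ is any measurable function of $Y_1,\dots,Y_n$. These observations determine $X_1,\dots,X_{n+1}$. The word *decreasing* is used in the weak sense.

**Theorem 1.** *Assume (E), and let a decreasing sequence $a_n$ and estimates $T_n$ be given.*

*(a) If $na_n$ is unbounded, there is an $M\in\mathcal M_1$ with $\beta=1$ for which $\sqrt n(T_n-\theta)$ is not bounded in probability.*

*(b) If $Ee^{t|\xi|}=\infty$ for all $t>0$, then, whether or not $na_n$ is bounded, there is an $M\in\mathcal M_1$ with $\beta=1$ for which*

$$\limsup_{n\to\infty}\ nE\min\{1,(T_n-\theta)^2\}=\infty .$$

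The function $M$ here does not depend on $n$. The density (2.2) has all moments and no exponential moment, so (b) gives statement (i).

For given coefficients and error density, put

$$R_n=\inf_{T_n}\sup_{M\in\mathcal M_s}E(T_n-\theta)^2 .$$

The sign $\asymp$ means that the ratio of the two sides is eventually bounded away from zero and infinity.

**Theorem 2.** *Assume (E), let $1\le s\le 2$, and suppose that $P(|\xi|>x)\asymp x^{-p}$ with $p>2$.*

*(a) For $a_n=cn^{-\gamma}$, with $c>0$ and $1/2<\gamma<1$,*

$$R_n\asymp n^{-1}+n^{-(2+\gamma)s/(2s+1)}+n^{-(1-\gamma)p}. \tag{2.3}$$

*If instead the errors have all moments, (2.3) holds without its last term.*

*(b) With $r$ as in (1.3), every decreasing sequence has $\limsup n^rR_n>0$. The coefficients $cn^{-\gamma}$ with $\gamma=1-r/p$ give $R_n\asymp n^{-r}$.*

In the proofs we write $Z_n=X_n-\theta$ and $t_n=a_1+\dots+a_n$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They do not depend on $n$ or, within $\mathcal M_s$, on $M$.

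## 3. A comparison with the linear model

Hodges and Lehmann used a linear model as an approximation to the process. We shall use it as an exact bound: the process is never more concentrated than the linear one with the greatest permitted slope.

Assume (E), let $M\in\mathcal M_1$, and suppose $a_k\le1/(2L)$ for $k\ge k_0$. Define $U_{k_0}=0$ and $U_{k+1}=(1-La_k)U_k-a_k\xi_k$. Then, conditionally on the observations before step $k_0$, we have for every Borel set $B$ of measure $|B|$

$$P(X_k\in B)\le P(|U_k|\le|B|/2),\qquad k>k_0. \tag{3.1}$$

For $k=k_0+1$ this holds because $X_k$ is a translate of $U_k$, whose density is even and unimodal. Suppose it holds for $k$. The map $x\mapsto x-a_kM(x)$ has derivative at least $1-La_k$, so the inverse image of $B$ has measure at most $|B|/(1-La_k)$. Hence (3.1) also holds for the pair $X_k-a_kM(X_k)$ and $(1-La_k)U_k$. Call their densities $\pi$ and $\pi_0$, and let $\pi^*$ be the symmetric decreasing rearrangement of $\pi$. Then $\int_{-x}^x\pi^*\le\int_{-x}^x\pi_0$ for all $x>0$.

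Riesz's inequality [16, theorem 3.7] states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. It gives

$$P(X_{k+1}\in B)\le\int\pi^*(x)\,P(|x-a_k\xi|\le|B|/2)\,dx .$$

The second factor is even and nonincreasing in $|x|$, and so is a mixture of indicators of symmetric intervals. Replacing $\pi^*$ by $\pi_0$ can therefore only increase the integral. This proves (3.1).

We next use a consequence of theorems of Rogozin and Ball [17, theorem 1.2]. If independent variables have densities at most $F$, then a linear combination whose coefficients have sum of squares $v$ has density at most $F\sqrt{2/v}$. For $U_k$ this sum of squares satisfies

$$v_{k+1}=(1-La_k)^2v_k+a_k^2 .$$

Suppose the coefficients involved are at least $a$. The right side increases with $v_k$, and it is at least $v_k+a^2/2$ when $v_k\le a/(4L)$. Thus $v_{k_0+j}\ge\min\{ja^2/2,\ a/(4L)\}$. By (3.1), the conditional density of $X_{k_0+j}$ is at most

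$$C\Big(\frac1{a\sqrt j}+\frac1{\sqrt a}\Big). \tag{3.2}$$

Let $N_n(h)$ be the number of $k\le n$ with $|Z_k|\le h$. For any decreasing sequence we conclude that

$$EN_n(h)\le1+\frac{Cnh}{\sqrt a}\qquad\text{whenever }\ \frac1n\le a\le\min(1,a_n). \tag{3.3}$$

Indeed, as long as $a_k>1/(2L)$, the density of $X_{k+1}$ is at most $2Lf(0)$. For the later levels we sum (3.2) and use $\sqrt n/a\le n/\sqrt a$.

## 4. Two lower bounds

Let $M_0,M_1\in\mathcal M_1$ have roots a distance $\delta$ apart. Let $P_0,P_1$ be the corresponding laws of $(Y_1,\dots,Y_n)$, and put $\Omega_n=\int\min(dP_0,dP_1)$. Every estimate misses one of the two roots by at least $\delta/2$, so

$$\sum_{i=0,1}E_i\min\{1,(T_n-\theta_i)^2\}\ge\delta^2\Omega_n/4. \tag{4.1}$$

Pinsker's inequality, the chain rule for relative entropy and (2.1) give

$$2(1-\Omega_n)^2\le A\sum_{k\le n}E_0[M_1(X_k)-M_0(X_k)]^2. \tag{4.2}$$

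As a reference function take the odd function $M_*$ whose derivative is $1$ on $[0,2]$, is $3-x$ on $[2,3]$, and is $0$ beyond. It belongs to every $\mathcal M_s$.

We first treat scattering. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Given $M_0$, put

$$M_1(x)=M_0\Big(x-\delta\chi\Big(\frac{x-\theta_0}h\Big)\Big). \tag{4.3}$$

If $\delta/h$ is small, $M_1$ has the root $\theta_0+\delta$, with the same slope there as $M_0$ has at $\theta_0$. The two functions differ by at most $L\delta$, and only where $|x-\theta_0|\le h$. Hence, with $a$ as in (3.3),

$$(1-\Omega_n)^2\le C\delta^2(1+nh/\sqrt a). \tag{4.4}$$

Take $M_0=M_*$, $h=(\sqrt a/n)^{1/(2s+1)}$ and $\delta=\epsilon h^s$. Then $M_1=M_*-\epsilon h^s\chi(x/h)$. For a small fixed $\epsilon$ this belongs to $\mathcal M_s$, and $\Omega_n\ge1/2$. The same is true with $h=1$ and $\delta=\epsilon/\sqrt n$, directly from (4.2). Therefore

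$$R_n\ge\kappa(\sqrt a/n)^{2s/(2s+1)},\qquad R_n\ge\kappa/n, \tag{4.5}$$

where the second bound requires nothing of the coefficients.

We turn to stranding. Let $M_0$ and $M_1$ both agree with $M_*$ outside $[-1,1]$. Under either, the density of $Y_1$ at $y$ is at least $f(|y|+L)$. Suppose that

$$-a_1Y_1\ge2+|x_1|+(L+2\sigma)t_n .$$

By Markov's inequality, $\sum_{k=2}^na_k|\xi_k|\le2\sigma t_n$ with conditional probability at least $1/2$. In that case $X_2,\dots,X_n$ are all at least $2$. On records with the latter property, the conditional densities of $Y_2,\dots,Y_n$ given $Y_1$ are the same under both models. Since $t_n\ge a_1$, it follows that

$$\Omega_n\ge\tfrac12P(\xi>Ct_n). \tag{4.6}$$

Using one fixed pair in $\mathcal M_s$ with different roots, we obtain

$$R_n\ge\kappa P(\xi>Ct_n). \tag{4.7}$$

The lower bound in (2.3) follows from (4.5) and (4.7). For the lower bound in theorem 2(b) we may assume $r<1$. Put $\gamma=1-r/p$, so that

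$$\frac{(2+\gamma)s}{2s+1}=(1-\gamma)p=r. \tag{4.8}$$

If $a_n\ge n^{-\gamma}$ for infinitely many $n$, apply (4.5) at those $n$ with $a=n^{-\gamma}$. Otherwise $t_n\le Cn^{1-\gamma}$, and (4.7) applies. In both cases $\limsup n^rR_n>0$.

Theorem 1 requires a single bad model, which we find by a category argument. Let $\mathcal B$ consist of the continuously differentiable $M$ which equal $M_*$ outside $[-1,1]$, satisfy $\sup|M'-M_*'|<1-K$, and have slope $1$ at their root. Then $\mathcal B\subset\mathcal M_1$, and the roots lie in $(-1,1)$.

We measure distance by the supremum of the difference of derivatives. The root and the slope at the root are continuous in this metric. Thus $\mathcal B$ is a closed subset of an open subset of a complete space, and Baire's theorem applies to it. By (4.2), for each $n$ the law of the observations is continuous in total variation as a function of $M$.

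For part (a), let $F_j$ be the set of $M\in\mathcal B$ such that

$$E\min\{1,\sqrt n\,|T_n-\theta|/j\}\le1/4\quad\text{for all }n.$$

These sets are closed, and they cover $\mathcal B$ if (a) is false. Some $F_j$ then has an interior point $M_0$. In (4.3) take $\delta=2j/\sqrt n$ and $h=\delta/\epsilon$. Since $M_0'$ is uniformly continuous, $\sup|M_1'-M_0'|\le C\epsilon+o(1)$. So $M_1\in F_j$ for a small fixed $\epsilon$ and all large $n$.

With $a=\min(1,a_n)$, pass to a subsequence along which $na\to\infty$. There (4.4) gives

$$(1-\Omega_n)^2\le C\Big(\frac{j^2}n+\frac{j^3}{\epsilon\sqrt{na}}\Big)\to0 .$$

But the losses at the two roots add to at least $1$, so $\Omega_n\le1/4+1/4$. This is a contradiction.

For part (b) we may, by (a), assume that $na_n$ is bounded. Then $t_n\le C\log n$ for $n\ge2$. If (b) is false, $\mathcal B$ is covered by the closed sets on which $nE\min\{1,(T_n-\theta)^2\}\le j$ for all $n$. One of them has an interior point, and by (4.3) it contains two functions with different roots. Now (4.1) and (4.6) give $P(\xi>C\log n)=O(1/n)$. Hence $|\xi|$ has an exponential moment, contrary to assumption. Theorem 1 is proved.

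## 5. An estimate for Chung's coefficients

We now prove the upper bound in (2.3). This will also finish theorem 2(b). When $r<1$ we use (4.8). When $r=1$, the choice $\gamma=1-1/p$ has $\gamma s\ge1$, so that all three terms are $O(1/n)$.

We begin with an inequality valid for every path and all coefficients. Suppose $|M|\le L$ and $M(x)\operatorname{sgn}(x-\theta)\ge\mu\ge0$ for $|x-\theta|>\delta\ge0$. Consider the steps $k_0,\dots,k_1-1$. Let $t$ be the sum of their coefficients, $\bar a$ the largest coefficient, and $D$ the largest absolute partial sum of $a_k\xi_k$ starting from $k_0$. Then

$$|Z_{k_1}|\le\max\{|Z_{k_0}|-\mu t,\ \delta+L\bar a\}+2D. \tag{5.1}$$

By symmetry it suffices to consider $Z_{k_1}>\delta$. If $Z_k>\delta$ throughout, then $Z_{k_1}\le Z_{k_0}-\mu t+D$. Otherwise, summing (1.1) from the last $k$ with $Z_k\le\delta$ gives $Z_{k_1}\le\delta+L\bar a+2D$. This proves (5.1), and in particular

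$$Z^*:=\sup_k|Z_k|\le|Z_1|+L\sup_ka_k+2\sup_k\Big|\sum_{i\le k}a_i\xi_i\Big|. \tag{5.2}$$

Now let $a_k=ck^{-\gamma}$ and $P(|\xi|>x)\le Cx^{-p}$. Errors with all moments satisfy this for every $p$. For $x\ge1$,

$$P(Z^*>x)\le Cx^{-p}. \tag{5.3}$$

Indeed, the probability that some $|a_k\xi_k|$ exceeds $x$ is at most $Cx^{-p}$. When such terms are replaced by zero, the summands remain symmetric, and their moments of order $2p$ add to at most $Cx^p$. The inequalities of Rosenthal and Doob, with exponent $2p$, then give (5.3).

For large $n$ put

$$a=a_n,\quad g=\sqrt a,\quad\lambda=na,\quad h=\min\{(g/n)^{1/(2s+1)},\ \epsilon g\},\quad m=\lceil\kappa_0nh/g\rceil .$$

Here $\epsilon=\min\{1/12,\ \sigma^2/(96L)\}$, and $\kappa_0$ is a small constant. These choices give

$$h\ge n^{-1/2},\qquad mh^2\ge\kappa,\qquad h^{2s}+\frac1m\le C\big(n^{-1}+n^{-(2+\gamma)s/(2s+1)}\big). \tag{5.4}$$

The main step is a converse to (3.3). *If $J$ is an interval of length $h$ whose midpoint $y$ satisfies $|y-\theta|\le3h$, then*

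$$P(\text{fewer than $m$ of }X_1,\dots,X_n\text{ lie in }J)\le C(\lambda^{-p}+n^{-1}). \tag{5.5}$$

To prove this, let $\eta=\min\{2\gamma-1,\ 1-\gamma,\ (q-2)(\gamma-1/2)\}$ and fix an integer $H>1/\eta$. Between $n/2$ and $n$, where $a\le a_k\le2a$, choose $H$ disjoint blocks of $2\ell$ consecutive steps, with $\ell=\lfloor n/(5H)\rfloor$. Say that a block *fails* if it starts with $|Z|\le K\ell a/3$ and visits $J$ fewer than $m$ times.

We shall show that each block fails with conditional probability at most $Cn^{-\eta}$, given the past. This suffices: the event in (5.5) implies that $Z^*>K\ell a/3$ or that all $H$ blocks fail.

The first half of the block brings the process near $\theta$. Let $D$ refer to this half. Then $ED^2\le Cna^2=C\lambda g^2$, so $D\le1/2$ except with probability $Cn^{1-2\gamma}$. Assume that this holds. Applied to the first $\lfloor\ell/2\rfloor$ steps, with $\delta=1$ and $\mu=K$, inequality (5.1) gives $|Z|\le4$.

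Divide the rest of this half into at least $\kappa\lambda$ stretches, each with coefficient sum at least $4/K$. If $|Z|\le z\le4$ at the start of a stretch, then (5.1) with $\delta=z/4$ and $\mu=Kz/4$ gives $|Z|\le z/4+2La+4D$ at its end. Consequently, at the middle $k_1$ of the block,

$$|X_{k_1}-y|\le3h+4^{1-\kappa\lambda}+C(a+D). \tag{5.6}$$

In the second half we count visits by a discrete form of Tanaka's formula. For $b>0$ let $\varphi_b(0)=0$, and let $\varphi_b'(x)$ be $x/b$ truncated at $\pm1$. The remainder

$$\Lambda_b=\varphi_b(x+\Delta)-\varphi_b(x)-\varphi_b'(x)\Delta$$

lies between $0$ and $\min\{\Delta^2/(2b),\,2|\Delta|\}$. It equals $\Delta^2/(2b)$ if the segment from $x$ to $x+\Delta$ lies in $[-b,b]$, and it vanishes if that segment avoids $(-b,b)$.

Put $\psi=2\varphi_{h/8}-\varphi_g$. Then $0\le\psi(x)\le2|x|$. The derivative $\psi'(x)$ has the sign of $x$, with $|\psi'|\le2$ everywhere and $|\psi'|\ge1$ for $|x|\ge h/8$. With $x=X_k-y$ and $\Delta=-a_kY_k$, the conditional mean increment of $\psi(X_k-y)$ is

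$$-a_k\psi'(x)M(X_k)-E\Lambda_g+2E\Lambda_{h/8}. \tag{5.7}$$

The first two terms together are at most $-\kappa ag$. If $|x|\ge g/2$, then $Z_k$ has the sign of $x$ and $|Z_k|\ge g/4$, so the first term is at most $-Kag/4$. If $|x|<g/2$, then for large $n$

$$E\Lambda_g\ge\frac{a^2}{2g}E\big[Y_k^2;\ |Y_k|\le1/(4g)\big]\ge\sigma^2ag/4 .$$

The first term can then be positive only when $X_k$ lies between $y$ and $\theta$, and there it is at most $12Lah\le\sigma^2ag/8$.

The third term of (5.7) is at most $Ca^2/h$ when $X_k\in J$. Outside $J$ it arises only from steps with $|\Delta|\ge|x|/2$. Write $\zeta=2(L+|\xi|)$, so that $|\Delta|\le a\zeta$. Outside $J$ the third term is then at most

$$Q(x)=4aE[\zeta;\ 2a\zeta\ge|x|]\,\mathbf 1\{|x|\ge h/2\}.$$

We have $\int Q\le16a^2E[\zeta^2;\ 4a\zeta\ge h]\le Ca^2(a/h)^{q-2}\le Ca^2n^{-\eta}$. By (3.2), the levels in the second half have densities at most $C/g$, given the past of the block. Hence

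$$E\sum Q(X_k-y)\le C\lambda g\,n^{-\eta}. \tag{5.8}$$

Let $N$ be the number of visits to $J$ in the second half. Summing the increments of $\psi$, and using $\psi\ge0$, we find

$$\frac{Ca^2}hN\ge\kappa\lambda g-2|X_{k_1}-y|-\sum Q(X_k-y)-|S|,$$

where $S$ is a martingale sum with $ES^2\le Cna^2=C\lambda g^2$. By (5.6), (5.8) and Markov's inequality, the three subtracted terms total at most $\kappa\lambda g/2$, except with probability $Cn^{-\eta}$. Then $N\ge\kappa_0nh/g$ for a suitable $\kappa_0$. This proves (5.5).

We can now define the estimate. Divide the line into cells $J_i=[ih,(i+1)h)$. Call $i$ *eligible* if $J_i$ meets $[-1,1]$ and both $J_i$ and $J_{i+2}$ have been visited at least $m$ times. For the first $m$ visits to $J_i$, let $\bar X_i$ and $\bar Y_i$ be the mean level and mean response, and let $\tilde Y_i$ be the response of rank $\lceil m/2\rceil$.

Select the first eligible $i$ which minimizes $|\tilde Y_i|$. Let $\hat\beta$ be $(\bar Y_{i+2}-\bar Y_i)/(\bar X_{i+2}-\bar X_i)$ truncated to $[K,L]$, and put

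$$T_n=\bar X_i-\bar Y_i/\hat\beta,\quad\text{truncated to }[-1,1].$$

If no index is eligible, put $T_n=0$.

Without changing the law of the process, we may attach to each cell its own independent sequence of errors, used one at each visit. Let $e_i$ and $\tilde e_i$ be the mean and the value of rank $\lceil m/2\rceil$ among the first $m$ of them. Then $\|e_i\|_q\le Cm^{-1/2}$. Unimodality gives $P(0<\xi\le t)\ge\kappa t$ for $t$ in any bounded range. In such a range Hoeffding's inequality gives $P(|\tilde e_i|>t)\le2e^{-\kappa mt^2}$.

Let $\theta\in J_{i_0}$ and write $d=|i-i_0|+1$. The Hölder condition gives

$$\bar Y_i=\beta(\bar X_i-\theta)+e_i+O((dh)^s),$$

and likewise for $i+2$. Since $\bar X_{i+2}-\bar X_i\ge h$, we have $|\hat\beta-\beta|\le C[(dh)^s+|e_i|+|e_{i+2}|]/h$ when $i$ is selected. Since also $|\bar X_i-\theta|\le dh$, in that case

$$|T_n-\theta|\le Cd\,[(dh)^s+|e_i|+|e_{i+2}|].$$

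If $i_0$ is eligible and $i$ is selected, comparison of $\tilde Y_i$ with $\tilde Y_{i_0}$ shows that $|\tilde e_i|+|\tilde e_{i_0}|\ge[K(d-2)-L]h$. As $mh^2\ge\kappa$, this has probability at most $Ce^{-\kappa d^2}$. Hölder's inequality, together with (5.5) for $J_{i_0}$ and $J_{i_0+2}$, now yields

$$E(T_n-\theta)^2\le C\sum_{d\ge1}d^2\Big[(dh)^{2s}+\frac1m\Big]e^{-\kappa(1-2/q)d^2}+C(\lambda^{-p}+n^{-1}).$$

In view of (5.4), theorem 2 is proved.

## 6. Restarted coefficients

We return to the general models (I) to (IV$_q$), and construct coefficients which escape both lower bounds. Large coefficients are used on a vanishing fraction of the steps to recover a stranded process. The remaining steps form harmonic runs.

Fix $c>0$ and take $a_n=c/n$ for $n<64$. For $j\ge6$, let period $j$ consist of the steps $\ell\le n<2\ell$, where

$$\ell=2^j,\qquad d=2^{\lceil\sqrt j\rceil},\qquad m=\ell/d,\qquad I=\lfloor j/2\rfloor-\lceil\sqrt j\rceil .$$

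The period opens with stages $i=I,I-1,\dots,0$. Stage $i$ has $m$ steps, each with coefficient $2^ij^2/m$. The rest of the period is a *run* with coefficients $c/(m+1),c/(m+2),\dots$.

Among the first $n$ steps, let $k_j$ belong to the run of period $j$, and let $X^{(j)}$ be the level produced by the last of these. The stages occupy a fraction at most $j/d$ of their period, so $\sum k_j=n-o(n)$. As soon as the denominator is positive, put

$$T_n=\frac{\sum_jk_jX^{(j)}}{\sum_jk_j}. \tag{6.1}$$

**Theorem 3.** *Assume (I), (II), (III), (IV$_q$) for some $q>4$, and $2c\beta>1$. Then $\sqrt n(T_n-\theta)$ tends in law to $N(0,w)$, with $w$ given by (1.2), and*

$$nE(T_n-\theta)^2\to w .$$

*If $|\theta|\le1$ and each $X^{(j)}$ in (6.1) is truncated to $[-2,2]$, then $q>2$ suffices. Under (E) and $2cK>1$, this truncated estimate has risk $O(1/n)$ uniformly on $\mathcal M_1$.*

The truncation affects only the estimate. The levels always follow (1.1).

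The squares of the coefficients in period $j$ add to at most $Cj^4/d$. Thus $\sum a_n^2<\infty$, while $\sum a_n=\infty$. With (I), (II) and bounded variances, these conditions give $X_n\to\theta$ almost surely, by Blum's theorem [18]. Burkholder's inequality bounds the $L^q$ norm of the largest partial sum of $\sum b_k\xi_k$ by $C(\sum b_k^2)^{1/2}$, for any constants $b_k$. In particular $\|Z^*\|_q<\infty$, by (5.2).

Fix $\tau$ with $1/2<\tau<\min(1,c\beta)$, and let $\eta>0$. Choose $0<\rho\le1/3$ so that

$$\frac{M(x)}{x-\theta}\ge\frac\tau c,\qquad\Big|\frac{M(x)}{x-\theta}-\beta\Big|\le\eta\qquad\text{for }0<|x-\theta|\le3\rho. \tag{6.2}$$

Consider a period with $j$ large. Let $G$ be the event that $|Z_\ell|\le2^{I+1}\rho$, that $D\le2^i\rho/4$ in each stage $i$, and that $D\le\rho/4$ in the run. Here $D$ has the meaning given before (5.1). By Markov's inequality,

$$P(G^c)=O\big(2^{-Iq}+j(j^2/\sqrt m)^q\big)=\ell^{-q/2+o(1)}. \tag{6.3}$$

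On $G$ apply (5.1) with $\delta=\rho/4$ and with $\mu$ from (II). The coefficients of stage $i$ add to $2^ij^2$. Hence, for large $j$, a stage which starts with $|Z|\le2^{i+1}\rho$ ends with $|Z|\le2^i\rho$. The same inequality then gives $|Z|\le3\rho$ throughout stage $0$ and the run.

We can now modify the model away from $\theta$, as Hodges and Lehmann did, with the advantage that the exceptional probability is controlled by (6.3). At the beginning of stage $0$, start a process $Z'$ from $Z$ truncated at $\pm3\rho$. Using the errors of the actual process, let

$$Z'_{n+1}=(1-a_nb_n)Z'_n-a_n\xi_n,$$

where $b_n=M(\theta+Z_n')/Z_n'$ if $0<|Z_n'|\le3\rho$, and $b_n=\beta$ otherwise. On $G$ we have $Z'=Z$. For large $j$,

$$E(Z'_{n+1})^2\le(1-a_n\tau/c)^2E(Z'_n)^2+Ca_n^2 .$$

At the end of stage $0$, therefore, $E(Z')^2\le e^{-2\tau j^2/c}+Cj^2/m\le Cj^2/m$.

From here on, number the steps of the run by $k=1,2,\dots$, so that $m+k\le\ell$. Let $Z'_k$ be the value after $k$ such steps. Define the linear process

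$$U_0=0,\qquad U_k=\Big(1-\frac{c\beta}{m+k}\Big)U_{k-1}-\frac{c\,\xi_k}{m+k}.$$

The coefficient of $-\xi_i$ in $U_k$ is $(1+O(1/m))\,c(m+i)^{c\beta-1}(m+k)^{-c\beta}$. The sum of squares of these coefficients is therefore, uniformly in $k$,

$$v_k=\frac{(1+o(1))\,c^2}{(2c\beta-1)(m+k)}\Big[1-\Big(\frac m{m+k}\Big)^{2c\beta-1}\Big]. \tag{6.4}$$

In particular $\|U_k\|_q\le C(m+k)^{-1/2}$. By (6.2), the difference $W_k=Z_k'-U_k$ satisfies

$$\|W_k\|_2\le\Big(1-\frac\tau{m+k}\Big)\|W_{k-1}\|_2+C\eta(m+k)^{-3/2}.$$

Iteration gives $\|W_k\|_2\le Cjm^{\tau-1/2}(m+k)^{-\tau}+C\eta(m+k)^{-1/2}$. Hence

$$k\|W_k\|_2\le C\sqrt\ell\,(jd^{1/2-\tau}+\eta), \tag{6.5}$$

where $C$ does not depend on $\eta$, and $jd^{1/2-\tau}\to0$.

Let $\hat Z_k$ be the error of the level used in (6.1) after $k$ steps of the run. It equals $Z'_k$ on $G$. Without truncation and with $q>4$,

$$\|\hat Z_k\mathbf 1_{G^c}\|_2\le\|Z^*\|_qP(G^c)^{1/2-1/q}\le\ell^{-(q-2)/4+o(1)}=o(\ell^{-1/2}).$$

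With truncation and $q>2$, the same norm is at most $3P(G^c)^{1/2}=o(\ell^{-1/2})$. In both cases Hölder's inequality gives $k\|U_k\mathbf 1_{G^c}\|_2=o(\sqrt\ell)$. Since $\eta$ in (6.5) is arbitrary,

$$\max_k\ k\|\hat Z_k-U_k\|_2=o(\sqrt\ell).$$

The periods grow geometrically. Summing over them, we obtain

$$\Big\|\sum_jk_j(X^{(j)}-\theta)-\sum_jk_jU^{(j)}_{k_j}\Big\|_2=o(\sqrt n), \tag{6.6}$$

where $U^{(j)}$ is the linear process of period $j$.

The second sum in (6.6) is a linear combination of the errors, with constant weights of size at most $n^{o(1)}$. Since $m=o(\ell)$, formula (6.4) gives $k^2v_k=c^2k/(2c\beta-1)+o(\ell)$ uniformly in $k$. The squares of the weights thus add to $nc^2/(2c\beta-1)+o(n)$.

The conditional variances $V(X_i)$ are bounded and tend to $\sigma^2$ almost surely. Consequently the second sum has variance $nw+o(n)$. It is asymptotically normal by the martingale central limit theorem, since Lyapunov's condition follows from (IV$_q$). With (6.6), this proves both limits.

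For the uniform assertion take $1/2<\tau<\min(1,cK)$, $\rho=1/3$ and $\eta=L$. Then (6.2) holds throughout $\mathcal M_1$, and all the bounds above are uniform. They give $k\|\hat Z_k\|_2\le C\sqrt\ell$, and hence $\|T_n-\theta\|_2\le C/\sqrt n$. This completes the proof.

The choice $c=1/\beta$ recommended in [3] therefore yields $\sigma^2/\beta^2$ for both measures of accuracy. The constants in our schedule were chosen for ease of proof, and we make no claim for its performance in small samples.

## 7. Quantal responses

When the responses are bounded, stranding is negligible for Chung's coefficients, but scattering remains. Let $0<\alpha<1$ and $\omega=\min(\alpha,1-\alpha)/(2L)$. Suppose a subject responds at dose $x$ with probability $\alpha+\omega M(x)$, where $M\in\mathcal M_s$. Take $Y(x)=(1-\alpha)/\omega$ for a response and $Y(x)=-\alpha/\omega$ otherwise. Then $EY(x)=M(x)$ and $\kappa\le|Y(x)|\le C$.

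We shall show two things. *For $a_n=cn^{-\gamma}$ with $1/2<\gamma<1$,*

$$R_n\asymp n^{-1}+n^{-(2+\gamma)s/(2s+1)}. \tag{7.1}$$

*Moreover, theorem 1(a) holds for decreasing coefficients which tend to zero.*

The response probabilities stay away from $0$ and $1$, so (4.2) remains valid. In place of (3.3) we have, for decreasing coefficients with $na_n\ge1$,

$$EN_n(h)\le C\Big(\frac{nh}{\sqrt{a_n}}+\sum_{k\le n}\sqrt{a_k}\Big). \tag{7.2}$$

To see this, consider the $\ell$ consecutive steps $k\le n$ with $b\le a_k<2b$. Each moves the process by at most $C_0b$. Put $h'=h+C_0b$ and $g=\sqrt b$. If $h'<g$, the function $\psi=\varphi_{h'}-\varphi_g$ lies between $0$ and $g$. Its derivative is bounded by $1$ and vanishes outside $[-g,g]$. The expansion used for (5.7) shows that the conditional mean increment of $\psi(Z_k)$ is at least

$$\kappa\frac{b^2}{h'}\mathbf 1\{|Z_k|\le h\}-Cbg .$$

The expected number of these steps with $|Z_k|\le h$ is therefore at most $Ch'(b^{-3/2}+\ell b^{-1/2})$. If $h'\ge g$ this bound is trivial. Summing over $b=2^ia_n$, $i\ge0$, and using $na_n\ge1$, we get (7.2).

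For $a_n=cn^{-\gamma}$, the value of $h$ used in (4.5) exceeds $a_n$ for large $n$. The second term of (7.2) is then at most a multiple of the first, and the lower bound in (7.1) follows. In the proof of theorem 1(a), that term adds only $O(n^{-1}\sum_{k\le n}\sqrt{a_k})=o(1)$ to (4.4), so the argument goes through.

For the upper bound we follow section 5. By Burkholder's inequality $Z^*$ has all moments. The steps in a block are $O(a)=o(h)$, so the term $Q$ is absent and no density bound is needed. Since $|Y_k|\ge\kappa$, we have $E\Lambda_g\ge\kappa ag$ for $|x|<g/2$, and we choose $\epsilon$ small accordingly. Thus (5.5) holds with right side $C/n$.

Finally, select the cell by $|\bar Y_i|$ instead of $|\tilde Y_i|$. Let $me_i$ be the sum of the errors at the first $m$ visits to $J_i$, or at all visits if there are fewer. This is a martingale sum with at most $m$ bounded increments, so Azuma's inequality gives $P(|e_i|>t)\le2e^{-\kappa mt^2}$. That bound replaces the ones used for $e_i$ and $\tilde e_i$, and (7.1) follows.

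In particular, when the response curve is known only to correspond to some $M\in\mathcal M_1$, the coefficients $cn^{-\gamma}$ limit every estimate to a maximum mean squared error of order at least $n^{-(2+\gamma)/3}$. For this bio-assay problem the objection of Hodges and Lehmann to Chung's coefficients therefore stands, however the observations are analyzed.
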